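# How Many Features Can a Pixel Attack Hide in Sparse Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary overwrites $s$ features in each of the $n$ training samples of a linear model with $k$ relevant features out of $p$. One overwritten feature per sample can make LASSO miss the entire support. We ask how many relevant features the best possible learner misses. For standard Gaussian features, coefficients $\pm1$, polynomial sample size and $1\ll s\le k^{1/2-\alpha}$, the minimax answer is

$$(4+o(1))\,s^2\log\frac{k}{s^2}\left(\frac1{\log n}+\frac1{\log\big(n/(s^2\log p)\big)}\right).$$

A one-pixel attack hides only a bounded number of features. Access to the irrelevant features gives the adversary no asymptotic advantage. The same law governs attacks in $\ell_q$ balls for $1<q<2$, and a linear program attains the optimal order $s^2$ once $n\ge k^{1+c}\log p$.

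## 1 Introduction

Changing one pixel of an image can change the prediction of a classifier [2]. Maurya and Honorio [1] cite this example to motivate a model of sparse regression in which every training sample has been attacked. Their adversary has a budget per sample and treats the samples independently. They give sufficient conditions for LASSO to recover the support, and they observe that these conditions worsen when irrelevant features are attacked.

Sufficient conditions for one estimator do not show what information an attack destroys. We study this for the attack in the motivating example. *If $s$ features of every sample are overwritten, how many relevant features are hidden from every learner?*

The natural guess is $s$, since the adversary can erase $s$ columns. The answer has order $s^2$, and we determine its constant. The constant depends on $n$ because a hard budget is exhausted on extreme samples, which then reveal information.

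The closest earlier works impose a budget per *column*. Chen, Caramanis and Mannor [3] recover the support when a fraction $O(1/(\sqrt k\log p))$ of each column is corrupted. Diakonikolas, Diakonikolas, Kane, Lee and Pittas [4] determine, up to constants, the optimal error in $d$-dimensional regression with a corrupted fraction $\eta$ per column. For low noise and $1/d\lesssim\eta\lesssim1/\sqrt d$, it is $\eta\sqrt d\,\|w^\star\|$, however large $n$ is. Setting $d=k=\|w^\star\|^2$ and $\eta=s/k$ anticipates the order $s^2$ for the squared error.

The bounds of [4] do not apply here. Their couplings control the *expected* number of changed entries, whereas a pixel attack must respect its budget on every sample. A pixel attack may also overwrite whole columns. We do borrow their idea of first adjusting the disputed coordinates and then repairing a sum on the shared ones.

Several other ingredients have precedents. Truncation is a known defense against test-time $\ell_0$ attacks [5]. Our linear program is related to the Chebyshev estimator [6], and its analysis uses Mendelson's small-ball method [7]. Lemma 4.7 is an energy-increment argument of the kind used for regularity lemmas [8].

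**Our Contributions:**

- **Exact fundamental limit:** We find the minimax number of hidden features up to a factor $1+o(1)$, for pixel attacks and for $\ell_q$ balls with $1<q<2$ (Theorem 4.1). We know of no earlier sharp constant for this problem or its per-column versions.
- **Role of irrelevant features:** Attacking one irrelevant feature can defeat LASSO completely (Lemma 3.2). Against an optimal learner, attacking only relevant features is asymptotically optimal.
- **Efficient defense:** A linear program tolerates pixel attacks for general coefficients and correlated features, without mutual incoherence (Theorem 4.2).
- **Theoretical tools:** We give a coupling that changes few coordinates with very high probability (Lemma 4.3), and a geometric constraint on the regressors that fit data with bounded residuals (Lemma 4.6).

## 2 Preliminaries and Notation

A clean sample consists of $x^\star\sim N(0,I_p)$ and $y=w^{\star\top}x^\star+e_y$, where $e_y\sim N(0,\sigma^2)$ is independent of $x^\star$. The support $\mathcal S$ of $w^\star$ has size $k$. We use four standard facts.

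**(F1)** *Strassen [9].* Let $P,Q$ be laws on $\mathbb R^d$, and let $\mathcal R\subseteq\mathbb R^d\times\mathbb R^d$ be closed. Write $\mathcal R(A)$ for the set of points related to a point of $A$. If $P(A)\le Q(\mathcal R(A))+\eta$ for all compact $A$, then some coupling gives $\mathcal R$ probability at least $1-\eta$.

**(F2)** *Harper [10].* A subset of $\{0,1\}^m$ of density $\theta$ has outer vertex boundary of density at least $c\min(\theta,1-\theta)/\sqrt m$.

**(F3)** *Sudakov–Fernique and Gaussian Poincaré [11, 12].* Let $g\sim N(0,I)$. Suppose $b_1,\dots,b_M$ have norms at most $D$ and pairwise distances at least $\sqrt2\rho$. Then $\max_i b_i^\top g$ has mean at least $\rho(\sqrt{2\log M}-C)$ and variance at most $D^2$.

**(F4)** *Bernstein [11].* Let $Z_i$ be independent and centered, with $\sum_i\mathbb E|Z_i|^l\le l!\,\nu b^{l-2}/2$ for all integers $l\ge2$. Then $\mathbb P(|\sum_i Z_i|>\sqrt{2\nu t}+bt)\le2e^{-t}$.

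**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of non-zero entries, and $u(\mathcal E)=\sum_{i\in\mathcal E}u_i$. The map $\mathrm{cl}_B$ clips each entry to $[-B,B]$. A superscript $(j)$ indexes samples. A quantity is $n^{-\omega(1)}$ if it is eventually smaller than every fixed power of $1/n$.

## 3 A Generative Model for Pixel Attacks

We keep the sampling scheme of [1] and replace its sub-Gaussian budget by a count of entries.

**Assumption 3.1** (Pixel Attack). The learner observes $n$ independent copies of $(x,y)$, where $x=x^\star+e_x$ and $\|e_x\|_0\le s$. The adversary knows $w^\star$ and draws $e_x$ from an arbitrary conditional law given $x^\star$.

Consider LASSO, which minimizes $\frac1{2n}\sum_j(y^{(j)}-w^\top x^{(j)})^2+\lambda\|w\|_1$. It can fail already for $s=1$, even when every feature remains standard normal.

**Lemma 3.2.** *Let $\sigma=0$, $k\ge16$, $w^\star\in\{0,\pm1\}^p$ and $n\ge C\log p$. Overwrite one irrelevant feature by $w^{\star\top}x^\star/\sqrt k$. With probability $1-O(1/p)$, every LASSO solution, for every $\lambda>0$, vanishes on $\mathcal S$.*

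### 3.1 Notations and Assumptions

Let $\mathcal F_k=\{w\in\{0,\pm1\}^p:\|w\|_0=k\}$. A learner knows $(k,s,\sigma)$, may be randomized, and returns a set $\hat{\mathcal S}$ of $k$ features. The *number of hidden features* is

$$H=\inf_{\hat{\mathcal S}}\ \sup_{w^\star\in\mathcal F_k,\ \text{attack}}\ \mathbb E\,|\mathcal S\setminus\hat{\mathcal S}|.$$

**Assumption 3.3** (Scaling). The constants $\alpha\in(0,1/2)$ and $\sigma\ge0$ are fixed, $C_0$ is a large absolute constant, and

$$p\ge2k,\qquad 1\le s\le k^{1/2-\alpha},\qquad C_0k\log p\le n\le k^{1/\alpha}.$$

Define

$$L=\sqrt{2\log\frac k{s^2}},\qquad\Delta=2sL,\qquad t_0=\sqrt{2\log n},\qquad t_1=\sqrt{2\log\frac n{s^2\log p}},$$

and put $d_0=2\Delta/t_0$ and $d_1=2\Delta/t_1$. Then $L\le t_1\le t_0$, all three have order $\sqrt{\log k}$, and $d_0\le d_1$ have order $s$.

## 4 Our Theoretical Analysis

**Theorem 4.1.** *Under Assumptions 3.1 and 3.3, the following hold.*

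1. *If $s\to\infty$, then*
$$H=(1+o(1))\frac{d_0^2+d_1^2}4=(4+o(1))\,s^2\log\frac k{s^2}\left(\frac1{\log n}+\frac1{\log(n/(s^2\log p))}\right).$$
2. *For large $k$, $H=\Theta(s^2)$ uniformly in $s\ge1$.*
3. *Claim 1 is unchanged if the attack must have zero mean and touch only relevant features. It is also unchanged if the attack may depend on $y$.*
4. *Fix $1<q<2$. Claim 1 is unchanged if the constraint $\|e_x\|_0\le s$ is replaced by $\|e_x\|_q\le\Delta k^{1/q-1}$.*

For example, let $p$ be polynomial in $k$ and $1\ll s=k^{o(1)}$. Then $H\sim8s^2$ at $n\asymp k\log p$, and $H\sim4s^2$ at the sample size $n\asymp k^2\log p$ of [1].

The quantity $\Delta$ measures how far the adversary can move $w^{\star\top}x$ without being noticed. Roughly $s^2$ relevant entries have size near $L$, so the count of their signs fluctuates by roughly $s$. Flipping $s$ of them moves the sum by $2sL$.

The two logarithms have different origins. A few extreme samples suffice to choose among a short list of supports, and these reach $t_0$ standard deviations. Choosing among exponentially many supports takes about $s^2\log p$ extreme samples, and these reach only $t_1$.

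The estimator behind Theorem 4.1 is not efficient. The following one is, and it also serves as our initial estimate. With $B=\sqrt{8\log n}$, solve

$$\min_w\|w\|_1\quad\text{subject to}\quad\|w\|_\infty\le W,\quad\max_j\big|y^{(j)}-w^\top\mathrm{cl}_B(x^{(j)})\big|\le(2sW+\sigma)B.\tag{1}$$

**Theorem 4.2.** *Let $p\ge2$ and $x^\star\sim N(0,\Sigma)$, where $\Sigma_{ii}\le1$ and $\Sigma\succeq C_{\min}I$. Let $w^\star$ be any $k$-sparse vector with $\|w^\star\|_\infty\le W$. Suppose $\kappa=nC_{\min}/(k\log p)$ exceeds an absolute constant. With probability $1-O(n^{-2})$, for every way of overwriting $s$ features per sample, every solution of (1) satisfies*

$$\|\hat w-w^\star\|^2\le C\,\frac{(sW+\sigma)^2\log n}{C_{\min}\log\kappa}.$$

*The $k$ entries of $\hat w$ of largest magnitude miss at most $2\|\hat w-w^\star\|^2/\min_{i\in\mathcal S}|w^\star_i|^2$ relevant features.*

**Proof Sketch.** Theorem 4.1 rests on a comparison with regression on *clean* features whose labels have adversarial errors of size $\Delta$.

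- A pixel attack can simulate such label errors (Section 4.1).
- These errors conceal two groups of features at once, one drawn from a short list and one from a very long list (Section 4.2).
- Conversely, clipping converts every pixel attack into such label errors (Section 4.3).
- The surviving candidates obey one distance constraint at level $t_1$ and another at level $t_0$. Averaging them matches the lower bound (Section 4.4).

In Sections 4.1–4.4, $s\to\infty$ and $\epsilon\in(0,1/10)$ is fixed. The lemmas, Theorem 4.2 and claims 2–4 are proved in the appendix.

### 4.1 Simulating Label Errors

The first lemma removes a weak dependence by changing few coordinates. Its failure probability can be far below the total variation distance.

**Lemma 4.3.** *Let $P\ll Q$ be laws of $(Y,u)\in\mathbb R\times\mathbb R^m$ with the same $Y$-marginal. Under $Q$, let $u\sim N(0,I_m)$ be independent of $Y$. Suppose $|dP/dQ-1|\le\zeta\le1/2$ on a set $\mathcal G$. Then $(Y,u)\sim P$ and $(Y',u')\sim Q$ can be coupled so that*

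$$Y=Y'\quad\text{and}\quad\|u-u'\|_0\le\lceil C\zeta\sqrt m\rceil,$$

*except with probability at most $P(\mathcal G^c)+Q(\mathcal G^c)$.*

Fix a set $\mathcal S_0$ of size $k-m$, where $1\le m\le8s^2$. Let $u$ be a standard Gaussian vector indexed by $\mathcal S_0^c$.

**Lemma 4.4.** *For large $s$ there is a randomized map $\mathsf K$ with the following property. Take any $m$-set $\mathcal E\subseteq\mathcal S_0^c$ and any measurable $f$ with*

$$\mathbb P\big(|f(u)-u(\mathcal E)|>(1-\epsilon)\Delta\big)\le\eta.$$

*For $w^\star=\mathbf 1_{\mathcal S_0\cup\mathcal E}$, some $s$-pixel attack on the relevant features puts $(x,y)$ within total variation distance $\eta+O(n^{-2})$ of $\mathsf K(u,f(u))$. The map $\mathsf K$ does not depend on $\mathcal E$ or $f$.*

### 4.2 Lower Bound on the Number of Hidden Features

Set

$$m_1=\left\lfloor(1-3\epsilon)\frac{d_0^2}2\right\rfloor,\qquad m_2=\left\lfloor(1-3\epsilon)\frac{d_1^2-d_0^2}4\right\rfloor,\qquad m=m_1+m_2,\qquad M=\lceil1/\epsilon\rceil.$$

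Then $m\le d_1^2/2\le8s^2$. Inside $\mathcal S_0^c$, choose sets $\mathcal A_1,\dots,\mathcal A_M$ of size $m_1$ and $m_2$ blocks of size $b=\lfloor p/(4m)\rfloor$, all disjoint. They fit because $|\mathcal S_0^c|\ge p/2$ and $m=o(p)$. Also $\log b\ge\alpha\log p$ for large $s$.

Draw $J$ uniformly from $\{1,\dots,M\}$. Independently, form $\mathcal B$ by drawing one uniform element from each block. The support is $\mathcal S_0\cup\mathcal E$, where $\mathcal E=\mathcal A_J\cup\mathcal B$.

**The label function.** Let $[\mu-R,\mu+R]$ be the smallest interval containing $u(\mathcal A_1),\dots,u(\mathcal A_M)$. Put $Z=u(\mathcal B)$ and $\Delta'=(1-\epsilon)\Delta-1$. If $R\le\Delta'$ and $|Z|\le n$, let $\Gamma$ be

$$\operatorname{sign}(Z)\,\big(|Z|+R-\Delta'\big)_+$$

rounded toward zero. Otherwise let $\Gamma=0$. Define $f(u)=\mu+\Gamma$. This function does not depend on $J$, and it depends on $\mathcal B$ only through $\Gamma$.

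When $R\le\Delta'$ and $|Z|\le n$,

$$|f(u)-u(\mathcal E)|\le R+|Z-\Gamma|\le(1-\epsilon)\Delta.$$

For large $s$ we have $\Delta'^2\ge(1+\epsilon)(1-3\epsilon)\Delta^2$. Gaussian tail bounds over pairs of the sets $\mathcal A_i$ give

$$\mathbb P(R>\Delta')\le M^2e^{-\Delta'^2/m_1}\le M^2n^{-1-\epsilon},\tag{2}$$

$$\mathbb P(\Gamma\ne0)\le\mathbb P(|Z|+R>\Delta')\le2M^2e^{-\Delta'^2/(m_1+2m_2)}\le2M^2\Big(\frac{s^2\log p}n\Big)^{1+\epsilon}.\tag{3}$$

Also $\mathbb P(|Z|>n)=n^{-\omega(1)}$. By (2) and Lemma 4.4, at a total variation cost of $o(1)$, we may treat $\hat{\mathcal S}$ as a randomized function of $n$ copies of $(u,\Gamma)$.

**The loss.** Exchanging an element of $\hat{\mathcal S}\setminus\mathcal S_0$ for a missing element of $\mathcal S_0$ never increases the loss. We may therefore assume from the start that $\hat{\mathcal S}\supseteq\mathcal S_0$. The loss is then at most $m$, so the total variation error changes its expectation by $o(m)$.

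The data are independent of $J$. Hence $\mathbb E|\hat{\mathcal S}\cap\mathcal A_J|\le m/M\le\epsilon m$.

The variable $\Gamma$ is an integer in $[-n,n]$, and $u$ is independent of $\mathcal B$. Bounding mutual information by $n$ times the entropy of $\Gamma$ and using (3),

$$I(\mathcal B;\hat{\mathcal S})=O\big(k^{-2\alpha\epsilon}s^2\log p\,\log n\big)=o(s^2\log p).$$

For any fixed $m$-set $F$, independence across blocks gives $\mathbb E\,b^{|F\cap\mathcal B|}\le e^m$. The Donsker–Varadhan inequality therefore yields

$$\mathbb E|\hat{\mathcal S}\cap\mathcal B|\le\frac{I(\mathcal B;\hat{\mathcal S})+m}{\log b}=o(s^2).$$

Thus $H\ge(1-\epsilon-o(1))m$. Since $m=(1-3\epsilon)(d_0^2+d_1^2)/4-O(1)$, letting $\epsilon\to0$ proves the lower bound in claim 1.

### 4.3 Screening the Candidates

We clip at two levels. Let $\beta=\max(s^{-1/3},L^{-1/2})$. Given $w_0\in\mathcal F_k$, define

$$v^\star=w^\star-w_0,\qquad\tilde y=y-w_0^\top\mathrm{cl}_L(x),\qquad\tilde x=\mathrm{cl}_{\beta L}(x).$$

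**Lemma 4.5.** *Fix $K$. Let $\|v\|_\infty\le K$ and $\|v\|\le K\Delta$. Uniformly over $v,w_0,w^\star$ and the attack, with probability $1-n^{-\omega(1)}$ a sample satisfies*

$$|\tilde y-v^{\star\top}x^\star|\le(1+\epsilon)\Delta,\qquad|v^\top(\tilde x-x^\star)|\le\epsilon\Delta.$$

Split the data into three parts of size $n'=\lfloor n/3\rfloor$. Solve (1) on the first part with $W=1$, and let $w_0$ be a point of $\mathcal F_k$ nearest to the solution. By Theorem 4.2, with probability $1-O(n^{-2})$, $v^\star$ belongs to

$$\mathcal V=\{w-w_0:\ w\in\mathcal F_k,\ \|w-w_0\|^2\le h\},\qquad h=\lceil Cs^2\log n\rceil.$$

Condition on the first part and on this event. Note that $|\mathcal V|\le(3p)^h$.

Let $\mathcal W$ consist of those $v\in\mathcal V$ for which $|\tilde y-v^\top\tilde x|\le(1+2\epsilon)\Delta$ on every sample of the second part. A candidate that violates this inequality with probability above $2h\log(3p)/n'$ survives with probability at most $(3p)^{-2h}$. Combine a union bound with Lemma 4.5. With probability $1-O(n^{-2})$, we have $v^\star\in\mathcal W$ and, for a fresh sample,

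$$\mathbb P\big(|\tilde y-v^\top x^\star|>(1+3\epsilon)\Delta\big)\le\eta_1:=\frac{4h\log(3p)}{n'}=e^{-(1-o(1))t_1^2/2}\quad\text{for all }v\in\mathcal W.\tag{4}$$

Condition also on the second part and on this event.

For $v,v'\in\mathcal W$, (4) gives $\mathbb P(|(v-v')^\top x^\star|>2(1+3\epsilon)\Delta)\le2\eta_1$. Hence $\|v-v'\|\le(1+3\epsilon+o(1))d_1$, and $\mathcal W$ has diameter at most $D:=2d_1$. This already gives the order $s^2$. The constant requires a careful choice within $\mathcal W$.

### 4.4 Choosing Among the Candidates

We first fix two constants. There is a finite set $\mathcal T\subset\mathbb R$, depending only on $\epsilon$, such that for all $\ell,\rho,\rho'\in[0,D]$,

$$\max_{\theta\in\mathcal T}\Big|\sqrt{\rho^2+\theta^2\ell^2}-\sqrt{\rho'^2+(1-\theta)^2\ell^2}\Big|\ge\sqrt{\ell^2+(\rho-\rho')^2}-\epsilon D.\tag{5}$$

Indeed, the absolute difference equals $\sqrt{\ell^2+(\rho-\rho')^2}$ at $\theta=\rho/(\rho-\rho')$ if $\rho\ne\rho'$. Otherwise it tends to that value as $\theta\to\infty$. Scaling and compactness give (5). Put $T=1+\max_{\theta\in\mathcal T}|\theta|$ and $\delta=\epsilon/(3T)$.

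A *sunflower* with center $c\in\operatorname{conv}\mathcal W$ and radius $\rho\ge0$ is a sequence of $n$ *petals* $c+b_i\in\mathcal W$, with repetition allowed, such that

$$\rho\le\|b_i\|\le\rho+\delta D,\qquad|b_i^\top b_{i'}|\le\delta^2D^2\quad(i\ne i').$$

For every unit vector $e$,

$$\#\{i:|b_i^\top e|>2\delta D\}\le\delta^{-2}.\tag{6}$$

To see this, add $r$ such vectors with suitable signs. The squared norm of the sum is at least $4r^2\delta^2D^2$ and at most $rD^2+r^2\delta^2D^2$.

Typical petals of two sunflowers are at squared distance about $\|c-c'\|^2+\rho^2+\rho'^2$. The next lemma improves on the diameter bound by the cross term $2\rho\rho'$.

**Lemma 4.6.** *Under (4), for large $s$, any two sunflowers satisfy*

$$\sqrt{\|c-c'\|^2+(\rho+\rho')^2}\le d_1+5\epsilon D.$$

Polynomially many sunflowers suffice to represent any given candidate with high probability.

**Lemma 4.7.** *Using only $\mathcal W$, one can draw a random set $\mathcal L\subset\operatorname{conv}\mathcal W$ of size at most $n^{C(\delta)}$, together with a random set of "regular" points of $\mathcal W$, with these properties. Each $v\in\mathcal W$ is regular with probability at least $1-\delta$. Each regular $v$ is assigned a sunflower with center $c\in\mathcal L$ and radius $\rho$ such that*

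$$\rho\le\|v-c\|\le\rho+\delta D,\qquad|(v-c)^\top(c'-c)|\le\delta^2D^2\quad\text{for all }c'\in\mathcal L.\tag{7}$$

**Measuring distances.** Call $a=c+\theta(c'-c)$ a *probe* if $c,c'\in\mathcal L$ and $\theta\in\mathcal T$. Let $t_0\hat d(a)$ be the $\lceil\log n\rceil$-th largest value of $|\tilde y-a^\top\tilde x|$ on the third part of the data.

The same order statistic of $n'$ absolute standard normal variables lies in $[(1-\delta)t_0,(1+\delta)t_0]$ with probability $1-n^{-\omega(1)}$. This follows from binomial tail bounds, since the expected numbers above the two endpoints are at least $n^\delta$ and at most $2n^{-2\delta}$.

There are polynomially many probes. Each is covered by Lemma 4.5 and satisfies $\|v^\star-a\|\le TD$. So, with probability $1-n^{-\omega(1)}$, every $\hat d(a)$ is within $(1+2\epsilon)\Delta/t_0+\delta TD$ of $\|v^\star-a\|$. In particular, $v=v^\star$ satisfies

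$$\big|\hat d(a)-\|v-a\|\big|\le d_0/2+\epsilon D\quad\text{for every probe }a.\tag{8}$$

**The estimator.** Choose a regular $v'$ satisfying (8), and let $\hat v$ be a uniformly random petal of its sunflower. If there is no such $v'$, take any $\hat v\in\mathcal W$, or $\hat v=0$ if $\mathcal W$ is empty. Return the support of $w_0+\hat v$.

**Its error.** Suppose $v^\star$ is regular and satisfies (8). Let $(c,\rho)$ and $(c',\rho')$ describe the sunflowers of $v^\star$ and $v'$, and put $\ell=\|c-c'\|$. For $a=c+\theta(c'-c)$, (7) gives

$$\Big|\|v^\star-a\|-\sqrt{\rho^2+\theta^2\ell^2}\Big|\le(1+\sqrt{2T})\delta D\le\epsilon D.$$

The same holds for $v'$ with $\rho'$ and $1-\theta$. Both points satisfy (8), so (5) yields

$$\sqrt{\ell^2+(\rho-\rho')^2}\le d_0+5\epsilon D.$$

Square this inequality and that of Lemma 4.6, and average. The cross terms cancel:

$$\ell^2+\rho^2+\rho'^2\le\frac{d_0^2+d_1^2}2+C\epsilon D^2.\tag{9}$$

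Write $\hat v=c'+b'$. By (7), $\|v^\star-c'\|^2\le\rho^2+\ell^2+C\delta D^2$. By (6), the average of $|b'^\top(v^\star-c')|$ over the petals is at most $(2\delta+o(1))D^2$. Hence the average of $\|\hat v-v^\star\|^2$ is at most the left side of (9) plus $C\delta D^2$.

Finally, $|\mathcal S\setminus\hat{\mathcal S}|\le\|\hat v-v^\star\|^2/2$. The event that $v^\star$ is irregular contributes at most $\delta D^2/2$ to the expected loss. All other failures contribute $O(kn^{-2})$. Therefore

$$H\le\frac{d_0^2+d_1^2}4+C\epsilon D^2+o(1),$$

with $C$ absolute. Letting $\epsilon\to0$ completes the proof of claim 1. ∎

**Concluding Remarks:** The sharp constant is proved for isotropic Gaussian features and coefficients of equal magnitude. We do not know whether a polynomial-time learner can attain it. Its upper bound also uses the assumption of [1] that samples are attacked independently, which Theorem 4.2 does not need. The constant for an adversary who sees the whole dataset remains open, as does the case $q\ge2$.

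## A Appendix

### A.1 Proof of Lemma 3.2

Let $X_o$ be the overwritten column, so the label vector is $\sqrt kX_o$. Every other column $X_i$ has population correlation at most $1/4$ in magnitude with $X_o$. By Bernstein's inequality, with probability $1-O(1/p)$ we have $|X_i^\top X_o|<\|X_o\|^2$ for all $i\ne o$.

LASSO restricted to coordinate $o$ has residual $\theta X_o$, where $0<\theta\le n\lambda/\|X_o\|^2$. Strict dual feasibility therefore holds at every $i\ne o$, and all solutions vanish there. ∎

### A.2 Proof of Theorem 4.2

Write $z=\mathrm{cl}_B(x^\star)$. With probability $1-O(n^{-2})$, no relevant clean entry exceeds $B$ in magnitude, and $|e_y|\le\sigma B$ on every sample. If $\|w\|_\infty\le W$, then

$$|w^\top(\mathrm{cl}_B(x)-z)|\le2sWB.\tag{10}$$

Thus $w^\star$ is feasible, and $v=\hat w-w^\star$ satisfies

$$\|v\|_1\le2\sqrt k\|v\|,\qquad\max_j|v^\top z^{(j)}|\le(4sW+2\sigma)B.$$

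Put $\tau=\frac16\sqrt{C_{\min}\log\kappa}$, which is at least $\sqrt{C_{\min}}$ for large $\kappa$. It suffices to show that $\max_j|v^\top z^{(j)}|>\tau$ for every $v$ in $\mathcal C=\{\|v\|=1,\ \|v\|_1\le2\sqrt k\}$.

For $v\in\mathcal C$ and large $\kappa$, the Gaussian tail gives $\mathbb P(|v^\top x^\star|\ge3\tau)\ge2\kappa^{-1/4}$. Also $\mathbb E|v^\top(x^\star-z)|\le2\sqrt k\,n^{-4}$. Since $k/C_{\min}\le n$ and $\kappa\le2n$, Markov's inequality gives $\mathbb P(|v^\top z|\ge2\tau)\ge\kappa^{-1/4}$.

Let $\psi(t)=\min\{1,(|t|/\tau-1)_+\}$. The entries of $z$ are symmetric and 1-sub-Gaussian. Symmetrization and contraction give

$$\mathbb E\sup_{v\in\mathcal C}\Big(\mathbb E\psi(v^\top z)-\frac1n\sum_j\psi(v^\top z^{(j)})\Big)\le\frac{4\sqrt k}\tau\sqrt{\frac{2\log(2p)}n}\le8\kappa^{-1/2}.$$

By bounded differences, the supremum exceeds its mean by $\kappa^{-1/4}/2$ with probability at most $e^{-\sqrt n/3}$. Outside that event, $\sum_j\psi(v^\top z^{(j)})>0$ for all $v\in\mathcal C$, as required.

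For the last assertion, pair each missed index $i$ with a distinct false index $i'$. Since $|\hat w_{i'}|\ge|\hat w_i|$, the errors at $i$ and $i'$ have magnitudes summing to at least $|w^\star_i|$. Their squares sum to at least $|w^\star_i|^2/2$. ∎

### A.3 Proof of Lemma 4.3

Let $\gamma=N(0,I_m)$, and let $F^r$ be the Hamming $r$-neighborhood of $F\subseteq\mathbb R^m$. Such neighborhoods of compact sets are closed, so all the sets used below are measurable.

Draw $g,g'\sim\gamma$ independently. For $\iota\in\{0,1\}^m$, let $g^\iota$ take each coordinate from $g$ or $g'$ according to $\iota$. Let $\theta$ be the density of $\{\iota:g^\iota\in F\}$. For uniform $\iota$, the vectors $g^\iota$ and $g^{\mathbf1-\iota}$ are independent with law $\gamma$. By (F2),

$$\gamma(F^1\setminus F)\ge\frac c{\sqrt m}\mathbb E\min(\theta,1-\theta)\ge\frac c{\sqrt m}\mathbb P(g^\iota\in F,\ g^{\mathbf1-\iota}\notin F)=\frac c{\sqrt m}\gamma(F)(1-\gamma(F)).$$

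Put $\bar\gamma(F)=\min(\gamma(F),1-\gamma(F))$. While the measure is at most $\gamma(F)+\bar\gamma(F)/2$, each enlargement adds at least $c\bar\gamma(F)/(4\sqrt m)$. Hence, for $r=\lceil4\zeta\sqrt m/c\rceil$,

$$\gamma(F^r)\ge\gamma(F)+\zeta\bar\gamma(F).$$

Let $A\subset\mathbb R^{1+m}$ be compact, and let a subscript $t$ denote a slice or conditional law at $Y=t$. The density of $P_t$ with respect to $\gamma$ is $dP/dQ$. Integrating its deviation from 1 over either $A_t$ or its complement gives

$$P_t(A_t)\le\gamma(A_t)+\zeta\bar\gamma(A_t)+P_t(\mathcal G_t^c)+\gamma(\mathcal G_t^c).$$

The first two terms sum to at most $\gamma(A_t^r)$. Integrate over $t$ and apply (F1) to the closed relation $\{Y=Y',\ \|u-u'\|_0\le r\}$. ∎

### A.4 Proof of Lemma 4.4

**Step 1: large entries with random signs.** Let $B=(1-\epsilon/2)L$, and let $\pi_0$ be the standard normal density at $B+1$. The standard normal law is a mixture of three types:

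- with weight $\pi_0$, the uniform law on $[-B,B]$;
- with weight $\pi_0$, the law of $B\xi+U'$, where $\xi$ is a fair sign and $U'$ is independent and uniform on $[-1,1]$;
- a remainder.

This is valid because the first two densities sum to at most 1 and vanish outside $[-B-1,B+1]$.

Put $N=\lceil s^2(k/s^2)^{\epsilon/2}\rceil$, so $N\ge s^2k^{\alpha\epsilon}$. Since $\pi_0=(s^2/k)^{(1-\epsilon/2)^2+o(1)}$, we have $k\pi_0/N\to\infty$. With probability at least $1-n^{-2}$, the set $\mathcal S_0$ contains at least one entry of the first type and at least $N$ of the second. Condition on this event, at a total variation cost of at most $n^{-2}$.

Let $U$ be the first entry of the first type, and let $\xi_1,\dots,\xi_N$ be the signs of the first $N$ entries of the second type. The variable $V=U+B\sum_l\xi_l$ has density

$$\nu(t)=\frac{2^{-N}}{2B}\binom Ni\qquad\text{for }B(2i-N-1)\le t<B(2i-N+1).$$

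It determines $U$ and the number $i$ of positive signs. Their positions can be taken to be the first $i$ elements of an independent uniform permutation.

Let $\Xi$ collect this permutation, the types, the offsets $U'$ and the other entries in $\mathcal S_0$. Then $\Xi,V,u$ are independent, and there are functions $\Psi,\chi$ with

$$x^\star_{\mathcal S_0}=\Psi(\Xi,V),\qquad x^\star(\mathcal S_0)=V+\chi(\Xi).$$

By construction,

$$\|\Psi(\Xi,t)-\Psi(\Xi,t')\|_0\le\frac{|t-t'|}{2B}+2\qquad\text{for }|t|,|t'|\le BN.\tag{11}$$

Outside the range of $V$, set $\Psi(\Xi,t)=\Psi(\Xi,0)$.

**Step 2: removing a weak dependence.** Put $G=u(\mathcal E)$ and $Y=V+G$. The density $\bar\nu(t)=\mathbb E\,\nu(t-G)$ of $Y$ does not depend on $\mathcal E$. Let $P$ be the law of $(Y,u_{\mathcal E})$, and let $Q$ be the product of the laws of $Y$ and $u_{\mathcal E}$. Then $dP/dQ=\nu(Y-G)/\bar\nu(Y)$. Define

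$$\mathcal G=\{|Y|\le B\sqrt N\log n,\ |G|\le\sqrt m\log^2n\}.$$

Hoeffding's inequality and the Gaussian tail give $P(\mathcal G^c)+Q(\mathcal G^c)=n^{-\omega(1)}$.

Consecutive binomial coefficients have ratio $(N-i)/(i+1)$. Hence, for $|t|,|t'|\le2B\sqrt N\log n$,

$$|\log\nu(t)-\log\nu(t')|\le C\Big(1+\frac{|t-t'|}B\Big)\frac{\log n}{\sqrt N}.\tag{12}$$

Let $|t|\le B\sqrt N\log n$. For $|g|\le\sqrt m\log^2n$, (12) gives

$$\nu(t-g)/\nu(t)=1+O(k^{-\alpha\epsilon/2}\log^3n).$$

Taking $t'=0$ in (12) also gives $\nu(t)\ge e^{-C\log^2n}\max\nu$. Larger values of $|G|$ contribute at most $2e^{-(\log^4n)/2}\max\nu$ to $\bar\nu(t)$, which is negligible in comparison. Thus $|dP/dQ-1|\le k^{-\alpha\epsilon/4}$ on $\mathcal G$.

Lemma 4.3 now gives $(Y',u'_{\mathcal E})\sim Q$ such that, with probability $1-n^{-\omega(1)}$,

$$Y'=Y,\qquad\|u_{\mathcal E}-u'_{\mathcal E}\|_0\le r:=\lceil Ck^{-\alpha\epsilon/4}\sqrt m\rceil=o(s).$$

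Take this coupling independent of $\Xi$ and of the other entries of $u$. Set $u'=u$ outside $\mathcal E$.

**Step 3: repairing the sum.** The clean sample is

$$x^\star=(\Psi(\Xi,Y-G),\,u),\qquad y=Y+\chi(\Xi)+e_y.$$

Define

$$x'=(\Psi(\Xi,Y'-f(u')),\,u'),\qquad y'=Y'+\chi(\Xi)+e_y.$$

The vector $u'$ is standard Gaussian. The triple $(\Xi,Y',e_y)$ is independent of it and has a law free of $\mathcal E$ and $f$. These formulas therefore define $(x',y')=\mathsf K(u',f(u'))$.

Except with probability $\eta+O(n^{-2})$, all of the following hold:

- Step 2 succeeds and $(Y,u_{\mathcal E})\in\mathcal G$;
- $|f(u')-u'(\mathcal E)|\le(1-\epsilon)\Delta$;
- all entries of $u_{\mathcal E}$ and $u'_{\mathcal E}$ have magnitude at most $\sqrt{6\log n}$.

Then $y'=y$ and

$$|f(u')-G|\le(1-\epsilon)\Delta+2r\sqrt{6\log n}=(1-\epsilon+o(1))\Delta.$$

Both arguments of $\Psi$ lie in $[-BN,BN]$. By (11),

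$$\|x'-x^\star\|_0\le\frac{1-\epsilon+o(1)}{1-\epsilon/2}\,s+2+r\le s.$$

The adversary draws $x'$ from its conditional law given $x^\star$. It outputs $x'$ if this changes at most $s$ entries, all in $\mathcal S$, and outputs $x^\star$ otherwise. ∎

### A.5 Proof of Lemma 4.5

Let $g\sim N(0,1)$, $B\ge1$ and $l\ge1$. Bounding the density at $B+t$ by $(2\pi)^{-1/2}e^{-B^2/2-Bt}$ gives

$$\mathbb E|g-\mathrm{cl}_B(g)|^l\le l!\,B^{-l}e^{-B^2/2}.$$

By (F4), for any fixed $v$, with probability at least $1-2e^{-t}$,

$$|v^\top(x^\star-\mathrm{cl}_B(x^\star))|\le\frac{2\|v\|e^{-B^2/4}\sqrt t+\|v\|_\infty t}B.\tag{13}$$

Take $t=L^2/\beta$, so that $e^{-t}=n^{-\omega(1)}$. We have

$$\tilde y-v^{\star\top}x^\star=e_y+w_0^\top(x^\star-\mathrm{cl}_L(x^\star))+w_0^\top(\mathrm{cl}_L(x^\star)-\mathrm{cl}_L(x)).$$

With probability at least $1-2e^{-t}$, the first term has magnitude at most $\sigma\sqrt{2t}=o(\Delta)$. Since $\|w_0\|e^{-L^2/4}=s$, (13) bounds the second by $2sL^{1/4}+Ls^{1/3}=o(\Delta)$. The third is at most $2sL=\Delta$.

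For the other inequality, use (13) with $B=\beta L\ge\sqrt L$. The bound is at most $2K\Delta e^{-L/4}L^{3/4}+KLs^{2/3}=o(\Delta)$. The attack adds at most $2Ks\beta L=o(\Delta)$. ∎

### A.6 Proof of Lemma 4.6

Write $c-c'=\ell e$ with $\ell\ge0$ and $\|e\|=1$. Put $\Lambda=\sqrt{\ell^2+(\rho+\rho')^2}$, which we may assume is positive. Set

$$t=(1-\delta)t_1,\qquad z=\frac{t\ell}\Lambda,\qquad\tau=\frac{t(\rho+\rho')}\Lambda,\qquad M=\lceil e^{\tau^2/2}\rceil.$$

Since $M=o(n)$, (6) lets us keep $M$ petals of each sunflower with $|b_i^\top e|\le2\delta D$ and $|b_i'^\top e|\le2\delta D$.

By (F3) and Chebyshev's inequality, the following set $E$ of vectors $g$ has Gaussian measure at least $2/3$:

$$|e^\top g|\le3,\qquad\max_ib_i^\top g\ge\rho\tau-\delta Dt-CD,\qquad\max_i(-b_i'^\top g)\ge\rho'\tau-\delta Dt-CD.$$

Shifting the Gaussian density gives

$$\mathbb P(x^\star\in E+ze)\ge\tfrac23e^{-z^2/2-3z}.$$

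Since $z^2+\tau^2=(1-\delta)^2t_1^2$, this exceeds $2M\eta_1$ for large $s$. By (4), there is an outcome with $x^\star\in E+ze$ on which all $2M$ retained petals $v$ satisfy $|\tilde y-v^\top x^\star|\le(1+3\epsilon)\Delta$.

On this outcome, some petal $v$ of the first sunflower and some petal $v'$ of the second satisfy

$$2(1+3\epsilon)\Delta\ge(v-v')^\top x^\star\ge\ell z+(\rho+\rho')\tau-6\delta Dt-C'D=(\Lambda-6\delta D)t-C'D.$$

Divide by $t$, and use $\delta\le\epsilon/3$ and $D=2d_1$. This gives $\Lambda\le d_1+4\epsilon D+o(D)$. ∎

### A.7 Proof of Lemma 4.7

Let $\mathcal L_1$ consist of one point of $\mathcal W$. Given $\mathcal L_r\subset\operatorname{conv}\mathcal W$, proceed as follows.

1. Assign each $v\in\mathcal W$ a nearest point $c(v)\in\mathcal L_r$. Round $\|v-c(v)\|$ down to a multiple $\rho(v)$ of $\delta D$. Group the points into cells according to $(c(v),\rho(v))$.
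2. In each cell, choose a longest sequence of at most $n$ points $c+b_i$, with repetition allowed, such that $|b_i^\top b_{i'}|\le\delta^2D^2$ for $i\ne i'$.
3. Let $\mathcal D_r$ contain all these vectors $b_i$ and all differences of points of $\mathcal L_r$. Call $v$ *regular at level $r$* if $|(v-c(v))^\top b|\le\delta^2D^2$ for all $b\in\mathcal D_r$.
4. Form $\mathcal L_{r+1}$ by adding to $\mathcal L_r$ the projections onto $\operatorname{conv}\mathcal W$ of all points $c\pm\delta^2b$, where $c\in\mathcal L_r$ and $b\in\mathcal D_r$.

If $v$ is regular, the sequence in its cell has length $n$, since otherwise $v$ could be appended. That sequence is a sunflower satisfying (7).

If $v$ is irregular, take a vector $b\in\mathcal D_r$ witnessing this. Since $\|b\|\le D$, one choice of sign gives

$$\|v-c(v)\mp\delta^2b\|^2\le\|v-c(v)\|^2-\delta^4D^2.$$

Projection onto $\operatorname{conv}\mathcal W$ cannot increase the distance to $v$. The squared distance from $v$ to $\mathcal L_r$ starts at no more than $D^2$ and never increases. So $v$ is irregular at no more than $\delta^{-4}$ levels.

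Choose $r$ uniformly from $\{1,\dots,\lceil\delta^{-5}\rceil\}$ and set $\mathcal L=\mathcal L_r$. The size bound follows from

$$|\mathcal L_{r+1}|\le|\mathcal L_r|(1+2|\mathcal D_r|),\qquad|\mathcal D_r|\le|\mathcal L_r|^2+n(1+1/\delta)|\mathcal L_r|.$$

This proves the lemma. ∎

### A.8 Proof of Claims 2 and 3 of Theorem 4.1

Claim 1 holds along every admissible sequence with $s\to\infty$. Hence $H=\Theta(s^2)$ uniformly for $s\ge s_0$, for some constant $s_0$. For $s<s_0$ and large $k$, monotonicity in $s$ gives $H=O(1)$.

For the reverse bound, take two supports that differ by one exchanged feature, with all coefficients equal to 1. Under each, overwrite its own disputed feature with a fresh Gaussian. The observed laws agree, so $H\ge1/2$. This proves claim 2.

The upper bound in claim 1 never used independence of $e_x$ and $e_y$. The attack $\mathsf A$ in the lower bound touches only relevant features. To give it zero mean, replace it by $x^\star\mapsto\xi\mathsf A(\xi x^\star)$, where $\xi$ is an independent fair sign. The perturbation is then symmetric and integrable. In distribution, each observed sample is only multiplied by an independent sign, so the lower bound persists. This proves claim 3. ∎

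### A.9 Attacks in $\ell_q$ Balls

We prove claim 4. Let $q'=q/(q-1)>2$, so the budget is $\Delta k^{-1/q'}$.

**Upper bound.** The budget was used only in (10) and in the two attack terms of Appendix A.5. Clipping is 1-Lipschitz in each entry. By Hölder's inequality, the attack changes $w^\top\mathrm{cl}_B(x^\star)$ by at most $\Delta$ whenever $\|w\|_\infty\le1$ and $\|w\|_1\le k$. This covers $w^\star$, the solution of (1), and $w_0$.

The vectors $v$ in Lemma 4.5 satisfy $\|v\|_{q'}\le K\Delta^{2/q'}$. For them, the change is at most $K\Delta(\Delta^2/k)^{1/q'}=o(\Delta)$. The rest of the argument is unchanged.

**Lower bound.** It suffices to prove Lemma 4.4 for the new budget. Let $\Xi$ be $x^\star_{\mathcal S_0}$ with its coordinate average subtracted, and define $\Psi(\Xi,t)=\Xi+t\mathbf1/(k-m)$. Put

$$Y=x^\star(\mathcal S),\qquad G=u(\mathcal E),\qquad G'=\frac{G-mY/k}{\sqrt{1-m/k}},\qquad u'=u+\frac{G'-G}m\mathbf1_{\mathcal E}.$$

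Then $u'$ is standard Gaussian and independent of $(\Xi,Y)$. Take $x'=(\Psi(\Xi,Y-f(u')),u')$ and $y'=y$. As before, this defines a map $\mathsf K$ free of $\mathcal E$ and $f$.

With probability $1-O(n^{-2})$, we have $|G'-G|\le Cm\sqrt{(\log n)/k}=o(\Delta)$. The change on $\mathcal E$ then uses a fraction $O((s^2/k)^{1/q-1/2})=o(1)$ of the budget. Except with a further probability $\eta$, the change on $\mathcal S_0$ has $\ell_q$ norm

$$|f(u')-G|\,(k-m)^{-1/q'}\le(1-\epsilon+o(1))\,\Delta k^{-1/q'}.$$

The total is within the budget. The adversary outputs $x'$ whenever the budget permits, and $x^\star$ otherwise. ∎
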